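# A Short Convergence Proof for an MCA Algorithm by a Single Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minor component analysis (MCA) recovers the directions in which a signal has least variance. Gao, Ye, Li and Xia derived an MCA algorithm from generalized eigen-decomposition and showed that its deterministic version converges globally to scaled minor eigenvectors. Their proof uses six lemmas, which treat boundedness, direction and length in turn. We replace all six by one inequality: an explicit function decreases at every step until the weight vector equals its limit. The argument has no case distinctions and covers the first and the later minor eigenvectors together. It also removes one of the two upper bounds on the learning rate and lets the rate vary with time.

**Keywords:** minor component analysis, deterministic discrete-time system, Lyapunov function, global convergence

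## 1. Introduction

The aim of minor component analysis (MCA) is to find the eigenvectors that belong to the smallest eigenvalues of a covariance matrix. Linear neurons can learn these vectors from a stream of samples [1], and such neurons have been applied to curve and surface fitting [2].

A learning rule of this kind is a stochastic discrete-time (SDT) system. Averaging each update over the input gives a deterministic discrete-time (DDT) system, which retains the finite step size. Zufiria [3] and Yi et al. [4] studied principal component rules in this way.

Gao, Ye, Li and Xia [5] proposed a rule whose limit encodes both a minor eigenvector and its eigenvalue. Their main result, Theorems 1 and 2 of [5], is the global convergence of its DDT system when the eigenvectors are extracted one after another. They trap the norm in an interval by a three-case analysis, show that the direction converges, and then solve a perturbed recurrence for the length. A second round of three lemmas handles the later eigenvectors. We know of no other proof of this result.

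Lyapunov functions are familiar for continuous-time principal component algorithms; see Plumbley [6] and, recently, Lipshutz and Lipshutz [7]. In discrete time, Jedra and Shah [8] analyze a different eigenvector iteration by comparing it with Heron's square root method. The rule of [5] likewise reduces to a weighted Heron iteration along the target eigenvector. We use none of these results. From [5] we take the algorithm and its reduction in the eigenbasis. The passage from a decreasing function to convergence is LaSalle's standard argument [9], which we write out.

The contribution of this paper is a Lyapunov function for the DDT system of [5], with a short proof that it decreases. It has three advantages. First, it controls boundedness, direction and length at once. Second, the same computation applies to every minor eigenvector. Third, it needs weaker assumptions on the learning rate. Section 2 recalls the algorithm, Section 3 proves convergence, Section 4 gives two examples, and Section 5 concludes. The only lemma is proved in the Appendix.

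## 2. The Algorithm

Let $A$ be the $n\times n$ covariance matrix of the input. As in [5], its eigenvalues are $\lambda_1>\dots>\lambda_n>0$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$. The DDT system [5, Eq. (7)] updates the $j$th weight vector by

$$
w_j\ \mapsto\ w_j+\frac{\eta}{\|w_j\|^2}\Big(2w_j-\sum_{i=1}^{j}\big(Aw_iw_i^T+w_iw_i^TA\big)w_j\Big), \tag{1}
$$

where $\eta$ is the learning rate. The theorems of [5] concern sequential extraction, in which the earlier vectors are held at their limits $w_i=\pm\phi_{n-i+1}/\sqrt{\lambda_{n-i+1}}$ for $i<j$.

Fix $j\in\{1,\dots,n\}$, and put $m=n-j+1$ and $w=w_j$. Write

$$
w=p+y,\qquad p\in\operatorname{span}(\phi_1,\dots,\phi_m),\quad y\in\operatorname{span}(\phi_{m+1},\dots,\phi_n).
$$

Thus $y$ is the part of $w$ along the eigenvectors already extracted, and $y=0$ when $j=1$. For $i<j$ we have $Aw_iw_i^T=w_iw_i^TA=\phi_{n-i+1}\phi_{n-i+1}^T$, so these terms of the sum in (1) add up to $2y$. With learning rate $\eta_k$ at time $k$, the algorithm becomes $w(k+1)=T_{\eta_k}(w(k))$, where

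$$
T_\eta(w)=w+\eta\Big(\frac{2p}{\|w\|^2}-Aw-\beta w\Big),\qquad \beta=\frac{w^TAw}{\|w\|^2}. \tag{2}
$$

**Remark 1.** For $j=1$, (2) is Eq. (9) of [5]. For $j>1$, its coordinates are Eqs. (19)–(21) of [5]. The term $Aw_j$ in Eq. (18) there lacks a factor $\|w_j\|^2$, but this misprint does not enter Eqs. (19)–(21).

## 3. Theoretical Analysis

Fix constants $0<\eta_-\le\eta_+<1/(2\lambda_1)$, and set

$$
w^*=\frac{\phi_m}{\sqrt{\lambda_m}},\qquad K=\frac{\lambda_1}{2\eta_-\lambda_n}.
$$

Let $H$ be the half-space on which $z=\phi_m^Tw$ is positive. On $H$ define

$$
L(w)=\frac{1+p^TAp}{z}\;e^{K\|y\|^2}. \tag{3}
$$

For the first minor eigenvector this is just $(1+w^TAw)/\phi_n^Tw$.

**Lemma 1.** *If $w\in H$ and $\eta\in[\eta_-,\eta_+]$, then $T_\eta(w)\in H$ and $L(T_\eta(w))\le L(w)$. Equality holds only if $w=w^*$.*

**Proof:** See the Appendix.

**Theorem 1.** *Let $\eta_k\in[\eta_-,\eta_+]$ for all $k$, and let $\phi_m^Tw(0)\ne0$. Then the iterates of (2) are well defined, and*

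$$
\lim_{k\to\infty}w(k)=\operatorname{sign}\big(\phi_m^Tw(0)\big)\,\frac{\phi_m}{\sqrt{\lambda_m}}.
$$

*In particular, $1/\|w(k)\|^2\to\lambda_m$.*

**Proof:** Since $T_\eta$ is odd, we may assume $w(0)\in H$. By Lemma 1 the iterates stay in $H$, and $L(w(k))$ decreases from $C=L(w(0))$ to a limit $\ell$. By (3), every iterate satisfies

$$
(1+\lambda_n\|p\|^2)\,e^{K\|y\|^2}\le Cz\le C\|p\|.
$$

Hence $z\ge1/C$, $\|p\|\le C/\lambda_n$ and $e^{K\|y\|^2}\le C^2/\lambda_n$. So the iterates lie in a compact subset of $H$.

Let $\bar w$ be any limit point. Choose a subsequence along which $w(k)\to\bar w$ and $\eta_k\to\bar\eta\in[\eta_-,\eta_+]$. Along it $w(k+1)\to T_{\bar\eta}(\bar w)$, so continuity gives $L(T_{\bar\eta}(\bar w))=\ell=L(\bar w)$. Lemma 1 forces $\bar w=w^*$. A bounded sequence with only one limit point converges to it. ∎

**Remark 2.** Every constant rate $0<\eta<1/(2\lambda_1)$ is covered by taking $\eta_-=\eta_+=\eta$. The case $j=1$ then gives Theorem 1 of [5], and the case $j>1$ gives Theorem 2 of [5], where the sign is normalized to be positive. Those theorems also assume

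$$
2\eta\big(\lambda_1+\lambda_m+\sqrt{\lambda_1\lambda_m}\big)<1, \tag{4}
$$

which we do not need. The condition on $w(0)$, used in [5] as well, is necessary because (2) preserves the hyperplane $z=0$.

**Remark 3.** The lemmas of [5] also state exponential error bounds. For constant $\eta$, exponential convergence follows from Theorem 1 by linearization. The gradient of $\beta$ vanishes at $w^*$, and the Jacobian of $T_\eta$ there is diagonal in the eigenbasis, with entries

$$
1-\eta(\lambda_i-\lambda_m)\ \ (i<m),\qquad 1-4\eta\lambda_m\ \ (i=m),\qquad 1-\eta(\lambda_i+\lambda_m)\ \ (i>m).
$$

Their largest modulus $\rho$ is less than $1$. For $w(0)\in H$ we get $\|w(k+1)-w^*\|\le(\rho+o(1))\|w(k)-w^*\|$, so the error is $O(\sigma^k)$ for every $\sigma>\rho$.

**Remark 4.** The function $L$ has a geometric meaning. For $j=1$ and $u=A^{1/2}w$,

$$
\frac{L(w)}{2\sqrt{\lambda_n}}=1+\frac{\|u-\phi_n\|^2}{2\phi_n^Tu}.
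$$

This is the classical formula for $\cosh d(u,\phi_n)$, where $d$ is distance in the half-space model of hyperbolic space. Each step therefore brings the weight vector closer to its limit in that distance.

## 4. Examples

The two examples below can be checked by hand and play no part in the proof.

The first shows why the Euclidean error cannot replace $L$. Take $A=\operatorname{diag}(2,1)$, $j=1$ and $\eta=1/5$. This rate is allowed by Theorem 1 but violates (4). Here $w^*=(0,1)^T$ and $L(w^*)=2$. The first iterates, rounded to two decimals, are as follows.

| $k$ | $w(k)^T$ | Euclidean error | $L(w(k))$ |
|---|---|---|---|
| 0 | (0.10, 0.10) | 0.91 | 10.30 |
| 1 | (2.03, 2.05) | 2.29 | 6.56 |
| 2 | (0.71, 1.13) | 0.72 | 2.91 |
| 3 | (0.40, 0.87) | 0.43 | 2.40 |

The first step overshoots and more than doubles the error, yet $L$ falls.

The second shows that the threshold $1/(2\lambda_1)$ cannot be raised in a theorem covering every $j$. For $j=n$, the algorithm acts on the line through $\phi_1$ by

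$$
z\mapsto(1-2\eta\lambda_1)z+2\eta/z.
$$

If $\eta>1/(2\lambda_1)$, the derivative at the fixed points $\pm1/\sqrt{\lambda_1}$ is $1-4\eta\lambda_1<-1$. An orbit can then converge to one of them only by landing on it exactly. The map is at most two-to-one, so only countably many starting points on the line do so.

## 5. Conclusions

The global convergence of the MCA algorithm of Gao, Ye, Li and Xia follows from the decrease of the single function (3). The proof yields both of their theorems without condition (4), and it allows any sequence of learning rates in a compact subinterval of $(0,1/(2\lambda_1))$. As in [5], the result concerns the DDT system under sequential extraction. It makes no claim about the SDT system or about updating all weight vectors simultaneously.

## Appendix

**Proof of Lemma 1:** Primes denote values at $w'=T_\eta(w)$. Put

$$
q=p^TAp,\qquad b=q/\|p\|^2,\qquad a=\eta(\beta+b),\qquad r=\tfrac12(\beta+b)\|w\|^2,\qquad h=1-a+\frac ar .
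$$

The Rayleigh quotients satisfy $\lambda_n\le\beta\le\lambda_1$ and $\lambda_m\le b\le\lambda_1$, so $0<a<1$ and $h>0$. Since $2r=2q+y^TAy+b\|y\|^2$,

$$
q\le r\le q+\lambda_1\|y\|^2. \tag{5}
$$

By (2), $y'=Dy$ and $p'=Gp$, where

$$
D=I-\eta(A+\beta I),\qquad G=D+\frac{2\eta}{\|w\|^2}I=hI-\eta(A-bI).
$$

The eigenvalues of $D$ lie in $(0,\,1-2\eta_-\lambda_n]$. Thus $\|y'\|^2\le(1-2\eta_-\lambda_n)\|y\|^2$, that is,

$$
K\|y'\|^2+\lambda_1\|y\|^2\le K\|y\|^2. \tag{6}
$$

The eigenvalues $g_1,\dots,g_m$ of $G$ on $\phi_1,\dots,\phi_m$ exceed those of $D$, so they are positive. The largest is $g=g_m=h+\eta(b-\lambda_m)\ge h$. Hence $z'=gz>0$, and $w'\in H$. From $g_i^2\le g\,g_i$ and $p^T(A-bI)p=0$ we obtain

$$
q'=p^TAG^2p\le g\,p^TAGp=g\big(hq-\eta\|(A-bI)p\|^2\big)\le ghq. \tag{7}
$$

Since $h$ is a convex combination of $1$ and $1/r$, strict convexity of $t\mapsto1/t$ gives $1/h\le1-a+ar$, with equality only if $r=1$. Adding $hr=(1-a)r+a$ gives $1/h+hr\le1+r$. Together with (7) and (5), this yields

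$$
\frac{1+q'}{g}\ \le\ \frac1g+hq\ \le\ \frac1h+hr\ \le\ 1+r\ \le\ (1+q)\,e^{\lambda_1\|y\|^2}. \tag{8}
$$

Multiply (8) by $e^{K\|y'\|^2}/z$ and apply (6). The result is $L(w')\le L(w)$.

If $L(w')=L(w)$, every inequality in (8) is an equality. The last gives $y=0$, because $1+q+t<(1+q)e^t$ for $t>0$. The third gives $r=1$, so $q=1$ by (5). The second gives $g=h$, so $b=\lambda_m$ and therefore $p=z\phi_m$. Thus $w=z\phi_m$ with $\lambda_mz^2=1$ and $z>0$, which means $w=w^*$. ∎
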